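# HOW MUCH CAN ISOTONISATION INFLATE THE VARIANCE OF A KERNEL ESTIMATOR?

Claude

*Autonomous unpublished manuscript*

Two estimators of a monotone regression function will be compared by their worst case variance: $m_{IS}$ (isotonise, then smooth) and $m_{SI}$ (smooth, then isotonise). For independent observations, isotonic regression with inverse variance weights will be shown to have a covariance matrix at most 4 times that of the data, and 4 is sharp. Then an equidistant design, independent errors with a common variance, and a symmetric unimodal kernel with compact support, continuous at 0, are considered. For $nh\to\infty$ and $h\to0$, the largest factor by which each estimator can exceed the variance of the kernel estimator at the central point will be computed. Both factors are 2 for the rectangle kernel. For every other such kernel $m_{IS}$ has the strictly larger factor, but it has the strictly smaller one if only identically distributed errors are admitted. The main tool is a maximal inequality for the influence of single observations on isotonic regression.

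**0. Introduction.** Mammen (1991) compared the kernel estimator $m_S$ of a monotone regression function $m$ with two modifications. The estimator $m_{SI}$, close to that of Friedman and Tibshirani (1984), isotonises $m_S$. The estimator $m_{IS}$ of Mukerjee (1988) smooths the isotonised data. For a fixed smooth $m$ with positive slope and a fixed error law, the three agree in first order. From a second order expansion, with constants estimated by simulation, Mammen concluded that isotonising the data lowers the variance. Later asymptotic results for these estimators are due to Durot and Lopuhaä (2014) and Lopuhaä and Musta (2019), among others.

We ask what remains of this variance reduction when $m$ and the error laws are arbitrary. Can isotonisation increase the variance, by how much, and which order of the two steps is safer?

Much is known about isotonic regression in finite samples. For Gaussian errors each coordinate is improved [Lee (1981), Kelly (1989)], and linear functions were studied by Fernández, Rueda and Salvador (1999). For general errors, Zhang (2002) bounds the risk summed over the design. Soloff, Guntuboyina and Pitman (2019) compute this risk exactly for constant $m$ and exchangeable errors. Yang and Barber (2019) prove contraction properties, and Dai, Song, Barber and Raskutti (2020) treat the bias. We know of no sharp distribution-free bound for the covariance matrix of the fit, or for the variance of $m_{IS}$ or $m_{SI}$.

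Among i.i.d. error laws, a variance reduction for all linear functionals and all monotone $m$ characterises the Gaussian law (Theorem 1). For other independent errors the loss is governed by a maximal inequality (Theorem 2), which gives the sharp factor 4 (Theorem 3). For an equidistant design, equal variances and a symmetric unimodal kernel, Theorems 4 and 5 give the worst cases of $m_{IS}$ and $m_{SI}$. They are described by two different maximal functions of the kernel. Theorem 6 compares the two orders.

**1. Assumptions.** We use the design of Mammen (1991) and estimate at $0$:

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n\qquad(-n\le i\le n),\tag{1.1}$$

where $m$ is nondecreasing. For the errors and the kernel we assume:

(1.2) The $\varepsilon_i$ are independent with mean $0$ and a common variance $\sigma^2\in(0,\infty)$.

(1.3) $K$ is a symmetric probability density. It is finite and continuous at $0$, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$.

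If $K$ is constant on $(-1,1)$, it is called the rectangle kernel. The bandwidth is $h\in(0,1)$, and we put $N=nh$ and $\kappa_i=K(i/N)$. Unless stated otherwise, limits refer to $N\to\infty$, $h\to0$, with $K$ fixed.

**2. Construction of the estimates.** For $y\in\mathbf R^p$ and weights $g_i>0$, let $y^*$ minimise $\sum g_i(y_i-z_i)^2$ over nondecreasing $z$. The weights equal 1 unless they are mentioned. Put $G_k=\sum_{j\le k}g_j$ and $S_k=\sum_{j\le k}g_jy_j$ for $0\le k\le p$. For all but finitely many $t$, the map $k\mapsto S_k-tG_k$ has a unique minimiser $\tau(t)$. The convex minorant description of $y^*$ [Robertson, Wright and Dykstra (1988), Chapter 1] says that, for these $t$,

$$y_j^*<t\iff j\le\tau(t).\tag{2.1}$$

Let $k_i(x)=K((x-x_i)/h)$. The estimates are

$$m_S=N^{-1}\sum_iY_ik_i,\qquad m_{IS}=N^{-1}\sum_iY_i^*k_i,$$

and $m_{SI}$ is the right continuous $L_2[-1,1]$-projection of $m_S$ onto the nondecreasing functions. Write $\langle z\rangle_{u,v}$ for the mean of a function $z$ over $[u,v]$. Then

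$$m_{SI}(0)=\rho(m_S),\qquad \rho(z)=\inf_{0<v\le1}\ \sup_{-1\le u\le0}\langle z\rangle_{u,v}.\tag{2.2}$$

Our criterion is

$$R_{IS}=\sup\frac{\operatorname{var}m_{IS}(0)}{\operatorname{var}m_S(0)},\qquad R_{SI}=\sup\frac{\operatorname{var}m_{SI}(0)}{\operatorname{var}m_S(0)},$$

where the suprema run over all models (1.1), (1.2) with given $n$ and $h$. If only i.i.d. errors are admitted, we write $R^{\rm iid}_{IS}$ and $R^{\rm iid}_{SI}$. Finally define

$$\bar K(t)=\frac1t\int_0^tK(s)\,ds,\qquad K^+(t)=\sup_{v>t}\langle K\rangle_{t,v},$$

$$C_{IS}=\frac{\int\bar K^2}{\int K^2},\qquad C_{SI}=\frac{\int(K^+)^2}{\int K^2},$$

with integrals over the real line.

**3. Results.** Matrix inequalities are meant in the positive semidefinite order. The first part of the following theorem is a routine consequence of the Gaussian Poincaré inequality. The point is the converse.

THEOREM 1. *Assume* (1.1)–(1.3), *with i.i.d. errors and $n\ge1$.*

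(i) *If the errors are Gaussian, then* $\operatorname{cov}(Y^*)\le\sigma^2I$. *In particular* $\operatorname{var}m_{IS}(0)\le\operatorname{var}m_S(0)$. *Also* $\operatorname{var}m_{SI}(0)\le\sup_x\operatorname{var}m_S(x)$.

(ii) *If* $\operatorname{cov}(Y^*)\le\sigma^2I$ *for every nondecreasing $m$, then the errors are Gaussian.*

The next result is deterministic. For weights $g_i>0$ and numbers $w_i\ge0$, put $f(y)=\sum g_jw_jy_j^*$. With $e_i$ the $i$th unit vector, let

$$D_i(y,M)=\frac{f(y+Me_i)-f(y)}{g_iM},\qquad W_i(y)=\max\Big\{w_i,\ \sup_{M\ne0}D_i(y,M)\Big\}.\tag{3.1}$$

Thus each observation is moved by the amount, and in the direction, that gives it the largest influence on $f$.

THEOREM 2. *For all $y\in\mathbf R^p$ and $\lambda>0$,*

$$\lambda\sum_{i:\,W_i(y)>\lambda}g_i\ \le\sum_{i:\,W_i(y)>\lambda}g_iw_i.\tag{3.2}$$

This has the form of the inequality of Riesz (1932) for the one-sided maximal function, although both directions enter $W_i$.

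Let $H_p$ be the best constant in the inequality $\sum_{k\le p}\big(k^{-1}\sum_{j\le k}w_j\big)^2\le H_p\sum_{j\le p}w_j^2$. By Hardy's inequality, $H_p\uparrow4$ [Hardy, Littlewood and Pólya (1952), Theorem 326].

THEOREM 3. *Let $Y_1,\dots,Y_p$ be independent, with arbitrary means and finite positive variances.*

(i) *With the weights $g_i=1/\operatorname{var}Y_i$, we have* $\operatorname{cov}(Y^*)\le4\operatorname{cov}(Y)$.

(ii) *If the variances are equal, then* $\operatorname{cov}(Y^*)\le H_p\operatorname{cov}(Y)$.

(iii) *Let $T$ map $\mathbf R^p$ into the nondecreasing vectors. Suppose that $T$ fixes these vectors, preserves the sum of the coordinates and preserves the coordinatewise order. Then for each $c<H_p$ there are i.i.d. $Y_i$ for which* $\operatorname{cov}(T(Y))\le c\operatorname{cov}(Y)$ *fails.*

Isotonic regression is one of the maps in (iii). So the constants in (i) and (ii) are sharp, and no other map in this class has a smaller one.

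THEOREM 4. *Assume* (1.3). *Let $\bar\kappa_k$ be the mean of the $k$ largest of $\kappa_{-n},\dots,\kappa_n$. Then for all $n$ and $h$,*

$$R_{IS}=\sum_{k=1}^{2n+1}\bar\kappa_k^2\Big/\sum_i\kappa_i^2.$$

*In particular $R_{IS}\to C_{IS}$.*

THEOREM 5. *Assume* (1.3). *Then for all $n$ and $h$,*

$$R_{SI}\le\Big(N\int(K^+)^2+K(0)^2\Big)\Big/\sum_i\kappa_i^2.$$

*Both $R_{SI}$ and $R_{SI}^{\rm iid}$ converge to $C_{SI}$.*

THEOREM 6. *Assume* (1.3).

(i) *For the rectangle kernel, all four ratios converge to* 2.

(ii) *For every other kernel, $C_{SI}\ge2$ and*

$$\frac{1+C_{IS}}2\le\liminf R^{\rm iid}_{IS}\le\limsup R^{\rm iid}_{IS}<C_{SI}<C_{IS}.\tag{3.3}$$

(iii) *Over all kernels satisfying* (1.3), $\sup C_{SI}=2+\sqrt2$ *and* $\sup C_{IS}=4$.

**4. Interpretation of the results.**

REMARK 1. For a nonrectangular kernel, (3.3) says that the safer order depends on whether the errors share one law. If they do, it is safer to isotonise first, in agreement with the second order comparison of Mammen (1991). If they share only their variance, it is safer to smooth first. In both cases the difference is of first order.

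REMARK 2. The suprema do not change if the errors are bounded and $m$ is infinitely differentiable with $m'>0$. Indeed, our lower bounds use two-point errors, and the variances are continuous in the mean vector. This does not conflict with the known first order equivalence, because our suprema are taken before the limit. The extremal models have rare large errors and an $m$ whose slope changes quickly.

REMARK 3. The obvious approach bounds the influence of each observation separately, by the uncentred maximal function of $K$. It gives the same bound for both estimators: 3 for the rectangle kernel and $3+2\sqrt2$ in general. The sharp results use the fact that these individual influences cannot all occur at the same data vector.

REMARK 4. Sorting the data [see Chernozhukov, Fernández-Val and Galichon (2009)] is another map covered by Theorem 3(iii). It sends every $e_i$ to $e_p$. By Lemma 2 below its worst case factor is at least $p$, whereas that of isotonic regression stays below 4.

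REMARK 5. We do not treat the bias, so no upper bound for the mean squared error is claimed. For nonrectangular kernels we have not determined the limit of $R_{IS}^{\rm iid}$ beyond (3.3).

**5. Some examples.** By Lemma 3 below,

$$C_{IS}=2\int K\bar K\Big/\int K^2,\qquad C_{SI}=2\int KK^+\Big/\int K^2.\tag{5.1}$$

For $0<t<1$ we have $K^+(t)=K(t)$ almost everywhere. For the Epanechnikov kernel $K^+(-t)=K(t/2)$, and for the triangle kernel $K^+(-t)=K((\sqrt2-1)t)$. This gives Table 1.

TABLE 1. *Limiting worst case variance ratios*

| Kernel | $C_{SI}$ | $C_{IS}$ |
|---|---|---|
| Rectangle | $2$ | $2$ |
| Epanechnikov | $35/16\approx2.19$ | $7/3\approx2.33$ |
| Triangle | $3-1/\sqrt2\approx2.29$ | $5/2$ |

**6. Proof of the theorems.** We will use the Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Chapter 3]. If the $Y_i$ are independent and $Y^{(i)}$ is $Y$ with $Y_i$ replaced by an independent copy, then

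$$\operatorname{var}f(Y)\le\tfrac12\sum_iE\big(f(Y)-f(Y^{(i)})\big)^2.\tag{6.1}$$

LEMMA 1. *Let $f$ be Lipschitz and put $L_i(y)=\sup_{M\ne0}|f(y+Me_i)-f(y)|/|M|$. For independent $Y_i$ with variances $\sigma_i^2$,*

$$\operatorname{var}f(Y)\le\sum_i\sigma_i^2\,EL_i(Y)^2.$$

PROOF. In the $i$th term of (6.1), condition on the other coordinates. Let $X,X'$ be the two centred copies of $Y_i$, and regard $L=L_i$ as a function of this variable. The difference of the two values of $f$ is at most $|X-X'|\min\{L(X),L(X')\}$ in modulus. For every Borel set $A$,

$$\tfrac12E[(X-X')^2;X\in A,X'\in A]=P(X\in A)E[X^2;X\in A]-(E[X;X\in A])^2\le\sigma_i^2P(X\in A).$$

Take $A=\{L^2>s\}$ and integrate over $s>0$. □

LEMMA 2. *Let $f$ be any function on $\mathbf R^p$, and let $M_i\ne0$. Suppose that $\theta$ is strictly increasing, or that $\theta$ is nondecreasing and the $M_i$ are equal. Then there are independent two-point variables $Y_i$, with nondecreasing means and common variance $\sigma^2$, such that*

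$$\liminf_{\sigma\to0}\ \sigma^{-2}\operatorname{var}f(Y)\ge\sum_i\big(f(\theta+M_ie_i)-f(\theta)\big)^2/M_i^2.$$

*In the second case the errors are i.i.d.*

PROOF. Put $Y_i=\theta_i+M_iB_i$, where the $B_i$ are independent Bernoulli variables with parameters $q_i\le\frac12$ and $M_i^2q_i(1-q_i)=\sigma^2$. For small $\sigma$ the means are nondecreasing. Writing the variance in terms of two independent copies gives

$$\operatorname{var}f(Y)\ge\sum_iP(B=0)P(B=e_i)\big(f(\theta+M_ie_i)-f(\theta)\big)^2.$$

Finally, $P(B=0)P(B=e_i)\sim\sigma^2/M_i^2$. □

LEMMA 3. *For $0<\lambda<K(0)$, the sets $\{\bar K>\lambda\}$ and $\{K^+>\lambda\}$ are intervals $(-\gamma,\gamma)$ and $(-\alpha,\beta)$. On each of them $K$ has mean $\lambda$. Moreover $\alpha+\beta\le2\gamma$, with strict inequality if $K(1-)<\lambda<\frac12$.*

PROOF. The function $\Gamma(t)=\int_0^t(K-\lambda)$ is odd. On $[0,\infty)$ it is concave, initially increasing, and tends to $-\infty$. Let $\beta$ be its smallest maximiser there and $\gamma$ its positive zero. Define $\alpha>\gamma$ by $\Gamma(\alpha)=-\Gamma(\beta)$.

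Now $\bar K(t)>\lambda$ means $\Gamma(|t|)>0$ for $t\neq0$, and $K^+(t)>\lambda$ means $\Gamma(v)>\Gamma(t)$ for some $v>t$. This gives the two intervals and their means.

By concavity $\Gamma((\alpha+\beta)/2)\ge0$, so $\alpha+\beta\le2\gamma$. Equality requires $K$ to be constant on $(\beta,\alpha)$. If $K(1-)<\lambda<\frac12$, then $\beta<1$ and $\Gamma(1)>0$. Hence $\beta<1<\alpha$, and $K$ is not constant on $(\beta,\alpha)$. □

Integration over $\lambda$ gives (5.1).

PROOF OF THEOREM 1. (i) By the Gaussian Poincaré inequality, $\operatorname{var}f(Y)\le\sigma^2L^2$ if $f$ has Euclidean Lipschitz constant $L$. The map $y\mapsto y^*$ is a contraction. By (2.2), $m_{SI}(0)$ is an inf-sup of averages of the linear forms $m_S(x)$. Both claims follow.

(ii) Number the observations from 1, and let all means except the first three, $\theta_1\le\theta_2\le\theta_3$, tend to infinity. The first three fitted values converge to the isotonic regression of $(Y_1,Y_2,Y_3)$. They converge in $L_2$, because each differs from its $\theta_j$ by at most $\max|\varepsilon_i|$. So we may assume that there are three observations.

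Put $S=\varepsilon_1+\varepsilon_2+\varepsilon_3$. Since $\sum Y_i^*=\sum Y_i$, the quadratic form of the positive semidefinite matrix $\sigma^2I-\operatorname{cov}(Y^*)$ vanishes at $(1,1,1)$. This vector therefore lies in its kernel, and so

$$E[S(Y_1-Y_1^*)]=0.\tag{6.2}$$

Put $U=(\varepsilon_1-\varepsilon_2)/2$ and $V=(2\varepsilon_1-\varepsilon_2-\varepsilon_3)/3$. Then $Y_1-Y_1^*=\max\{0,U-u,V-v\}$. As $\theta$ varies, $(u,v)$ runs through the cone $u\ge0$, $v\ge4u/3$.

Let $F(u,v)=E[S;U\le u,V\le v]$. Because $ES=0$, (6.2) says that $\int_0^\infty F(u+t,v+t)\,dt=0$ on the cone. Differentiation along the diagonal and right continuity show that $F=0$ on the cone.

The interior of the cone, as a set of values of $(U,V)$, is the event $\{\varepsilon_1>\varepsilon_2>\varepsilon_3\}$. Hence $Z=E[S\mid U,V]$ vanishes a.s. on this event. By exchangeability, $Z=0$ a.s. wherever the three errors are distinct.

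Next, $F(0,v)=0$ for $v\ge0$ gives $E[Z;U\le0,V\in B]=0$ for Borel sets $B\subset(0,\infty)$. On $\{U<0<V\}$ the errors are distinct. So $Z=0$ a.s. on $\{U=0<V\}=\{\varepsilon_1=\varepsilon_2>\varepsilon_3\}$. The same argument for $(-\varepsilon_3,-\varepsilon_2,-\varepsilon_1)$ treats $\{\varepsilon_1>\varepsilon_2=\varepsilon_3\}$. Exchangeability and $EZ=0$ now give $Z=0$ a.s.

Kagan, Linnik and Rao (1965) showed that three or more i.i.d. integrable variables are Gaussian if their mean has constant conditional expectation given their differences. This completes the proof. □

PROOF OF THEOREM 2. Let $a_i(t)$ and $b_i(t)$ minimise $S_k-tG_k$ over $k<i$ and over $k\ge i$, respectively. Both are nondecreasing in $t$. We ignore the finitely many $t$ with ties. Put

$$d_i(t)=\min_{k<i}(S_k-tG_k)-\min_{k\ge i}(S_k-tG_k).$$

Then $d_i'=G_{b_i}-G_{a_i}\ge g_i$, so $d_i$ is an increasing bijection of $\mathbf R$. By (2.1), $d_i(y_i^*)=0$. Moreover $\tau=b_i$ to the right of $y_i^*$, and $\tau=a_i$ to the left.

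Adding $M$ to $y_i$ adds $g_iM$ to $S_k$ for $k\ge i$. The minimiser then switches from $a_i$ to $b_i$ at $s=d_i^{-1}(g_iM)$ instead of at $y_i^*$. Thus (2.1) gives, with oriented integrals,

$$(y+Me_i)^*_j-y_j^*=\int_{y_i^*}^s1\{a_i(t)<j\le b_i(t)\}\,dt,\qquad g_iM=\int_{y_i^*}^s(G_{b_i(t)}-G_{a_i(t)})\,dt.\tag{6.3}$$

Put $\Psi_k=\sum_{j\le k}g_j(\lambda-w_j)$. We will show:

(6.4) If $c\in(0,\Psi_p)$ is not a value of $\Psi$, there is an $i$ with $\Psi_{i-1}<c<\Psi_i$ and $W_i\le\lambda$.

Since $W_i\le\lambda$ implies $w_i\le\lambda$, it follows from (6.4) that

$$\Psi_p\le\sum_{i:\,W_i\le\lambda}g_i(\lambda-w_i).$$

This is also true if $\Psi_p\le0$, and it is equivalent to (3.2).

*Proof of* (6.4). Put $\Phi_k=c-\Psi_k$. Then $\Phi_0>0>\Phi_p$, no $\Phi_k$ is zero, and (6.3) gives

$$g_iM\,(D_i(y,M)-\lambda)=\int_{y_i^*}^s(\Phi_{b_i(t)}-\Phi_{a_i(t)})\,dt.\tag{6.5}$$

The function $s\mapsto\int_0^s\Phi_{\tau(t)}\,dt$ is piecewise linear and tends to $-\infty$ at both ends. Let $s_0$ maximise it, and put $l_0=\tau(s_0-)$ and $r_0=\tau(s_0+)$. Then $\Phi_{l_0}>0>\Phi_{r_0}$. For $l_0<i\le r_0$ we have $y_i^*=s_0$ and

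$$\int_{s_0}^s\Phi_{b_i(t)}\,dt\le0\quad(s>s_0),\qquad\int_s^{s_0}\Phi_{a_i(t)}\,dt\ge0\quad(s<s_0).\tag{6.6}$$

We need an $i$ for which the two remaining integrals also have the right sign. Call an index $k$ *positive* if $\Phi_k>0$ and

$$\int_{s_0}^s\Phi_{a_{k+1}(t)}\,dt\ge0\quad\text{for all }s>s_0.$$

Call it *negative* if $\Phi_k<0$ and

$$\int_s^{s_0}\Phi_{b_k(t)}\,dt\le0\quad\text{for all }s<s_0.$$

Both $l_0$ and $r_0$ minimise $A_k=S_k-s_0G_k$. Hence $a_{l_0+1}(t)=l_0$ for $t>s_0$, and $b_{r_0}(t)=r_0$ for $t<s_0$. So $l_0$ is positive and $r_0$ is negative.

Suppose that $l$ is positive, $r$ is negative and $r>l+1$. Let $k$ minimise $A$ over the indices strictly between $l$ and $r$. For $t>s_0$, every $j$ with $l<j<k$ satisfies $S_j-tG_j>S_k-tG_k$. So on $(s_0,\infty)$, the function $a_{k+1}$ agrees with $a_{l+1}$ up to some point and equals $k$ afterwards. If $\Phi_k>0$, it follows that $k$ is positive. In the same way, on $(-\infty,s_0)$ the function $b_k$ equals $k$ up to some point and agrees with $b_r$ afterwards. If $\Phi_k<0$, it follows that $k$ is negative.

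We replace $l$ or $r$ by $k$ and repeat. Starting from $(l_0,r_0)$, we arrive at a positive index $i-1$ and a negative index $i$, with $l_0<i\le r_0$. For this $i$, (6.5) and (6.6) give $D_i(y,M)\le\lambda$ for both signs of $M$. Also $\Phi_{i-1}>0>\Phi_i$ gives $\Psi_{i-1}<c<\Psi_i$ and $w_i<\lambda$. □

PROOF OF THEOREM 3. Let $f(y)=\sum g_jw_jy_j^*$ with real $w_j$. Since $y\mapsto y^*$ preserves order, $L_i\le g_iW_i$, where $W_i$ is formed from $|w|$.

(i) Integrating (3.2) over $\lambda$ gives $\sum g_iW_i^2\le2\sum g_i|w_i|W_i$. By the Cauchy–Schwarz inequality, $\sum g_iW_i^2\le4\sum g_iw_i^2$. Lemma 1 now yields

$$\operatorname{var}f(Y)\le4\sum g_iw_i^2=4\operatorname{var}\sum g_iw_iY_i.$$

(ii) Let $g_i=1$, and let $\bar w_k$ be the mean of the $k$ largest $|w_j|$. If at least $k$ of the $W_i$ exceed $\lambda$, then (3.2) gives $\lambda\le\bar w_k$. So the $k$th largest $W_i$ is at most $\bar w_k$. By Lemma 1,

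$$\operatorname{var}\sum_jw_jY_j^*\le\sigma^2\sum_k\bar w_k^2\le H_p\,\sigma^2\sum_jw_j^2.\tag{6.7}$$

(iii) We have $0=T(0)\le T(e_i)\le T(e_i+\dots+e_p)=e_i+\dots+e_p$. So $T(e_i)$ is a nondecreasing probability vector supported on $\{i,\dots,p\}$. For nondecreasing $w\ge0$, Chebyshev's sum inequality shows that $w\cdot T(e_i)$ is at least the mean of $w_i,\dots,w_p$.

The constant $H_p$ is attained at a nonnegative nonincreasing vector, because decreasing rearrangement of $|w|$ increases all partial sums. Let $w$ be this vector in reverse order, and apply Lemma 2 to $w\cdot T$ with $\theta=0$ and $M_i=1$. □

PROOF OF THEOREM 4. The upper bound is the first inequality in (6.7), with $w=\kappa$.

For the lower bound, list the indices as $(i_1,i_2,\dots)=(0,1,-1,2,-2,\dots)$. The set $I_k=\{i_1,\dots,i_k\}$ is an interval with endpoint $i_k$, and $\kappa$ has mean $\bar\kappa_k$ on it. Let $s_k=1$ if $i_k\ge0$ and $s_k=-1$ otherwise. For large $\Lambda$ put

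$$\theta_{i_k}=s_k\Lambda^k,\qquad M_{i_k}=-s_k\Lambda^{k+1/2}.$$

Then $\theta$ is strictly increasing. In $\theta+M_{i_k}e_{i_k}$, the entry at $i_k$ violates the order and dominates all other entries of $I_k$. It is itself dominated by all entries outside $I_k$. So isotonic regression replaces the entries on $I_k$ by their mean and leaves the others unchanged. Hence $D_{i_k}(\theta,M_{i_k})\to\bar\kappa_k$ as $\Lambda\to\infty$, and Lemma 2 gives the formula.

For $t>0$ we have $\bar\kappa_{\lceil2Nt\rceil}\to\bar K(t)$, with a bound of the form $C/(1+t)$. The limit follows by dominated convergence. □

PROOF OF THEOREM 5. Put $f(y)=\rho(\sum y_ik_i)=Nm_{SI}(0)$, and define $D_i$ as in (3.1) with $g_i=1$. Then $0\le D_i\le K(0)$.

Fix $y$, and put $z=\sum y_ik_i$ and $r=\rho(z)$. For $0<\lambda<K(0)$, with $\alpha,\beta$ as in Lemma 3, we will show

$$L_i(y)>\lambda\ \text{ and }\ L_j(y)>\lambda\quad\Longrightarrow\quad|x_i-x_j|\le h(\alpha+\beta).\tag{6.8}$$

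Then at most $N(\alpha+\beta)+1$ of the $L_i$ exceed $\lambda$. Hence $\sum L_i^2\le N\int(K^+)^2+K(0)^2$, and Lemma 1 gives the upper bound.

*Proof of* (6.8). Below, $u\in[-1,0]$ and $v\in(0,1]$. Two facts hold for every bounded measurable $\zeta$.

(a) If $\rho(\zeta)<s$, there is a $v$ with $\langle\zeta\rangle_{u,v}<s$ for all $u$.

(b) If $\rho(\zeta)>s$, there is a $u$ with $\langle\zeta\rangle_{u,v}>s$ for all $v$.

The first follows from the definition. For the second, take a minimiser of $u\mapsto\int_{-1}^u(\zeta-s)$.

Choose $M_i$ and $\eta>0$ with $|M_i|(D_i(y,M_i)-\lambda)>\eta$, and choose $M_j$ likewise, with the same $\eta$. If $M_i>0$, then (b) for $z+M_ik_i$ gives a $u_i$ such that

$$\langle k_i\rangle_{u_i,v}>\lambda\quad\text{whenever}\quad\langle z\rangle_{u_i,v}\le r+\eta.\tag{6.9}$$

If $M_i<0$, then (a) gives a $v_i$ such that

$$\langle k_i\rangle_{u,v_i}>\lambda\quad\text{whenever}\quad\langle z\rangle_{u,v_i}\ge r-\eta.\tag{6.10}$$

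The same holds for $j$. By (a) and (b) for $z$, there are $v_0$ and $u_0$ with $\langle z\rangle_{u,v_0}<r+\eta$ for all $u$, and $\langle z\rangle_{u_0,v}>r-\eta$ for all $v$.

We claim that $k_i$ and $k_j$ have means above $\lambda$ on two intervals with a common left endpoint or a common right endpoint. By (6.9) and (6.10), the following pairs work, up to interchanging $i$ and $j$:

- If $M_i,M_j>0$, take $[u_i,v_0]$ and $[u_j,v_0]$.
- If $M_i,M_j<0$, take $[u_0,v_i]$ and $[u_0,v_j]$.
- If $M_i>0>M_j$ and $\langle z\rangle_{u_i,v_j}\le r$, take $[u_i,v_j]$ and $[u_0,v_j]$.
- If $M_i>0>M_j$ and $\langle z\rangle_{u_i,v_j}>r$, take $[u_i,v_0]$ and $[u_i,v_j]$.

With a common left endpoint $u$, both $(u-x_i)/h$ and $(u-x_j)/h$ lie in $\{K^+>\lambda\}=(-\alpha,\beta)$. With a common right endpoint $v$, the same is true of $(x_i-v)/h$ and $(x_j-v)/h$, by symmetry of $K$. This proves (6.8).

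*Lower bound.* Let $N\ge1$, $\theta_i=\Lambda\,1\{x_i>h\}$ and $M_i=1$. The function $z=\sum\theta_ik_i$ is nonnegative and vanishes on $[-1,v]$ for some $v>0$. So $f(\theta)=0$. Also $z>0$ on $(1/n,2/n)$. Thus for large $\Lambda$, only $v<2/n$ matters in the infimum defining $\rho(z+k_i)$. This gives

$$D_i(\theta,1)\ge\sup_{0<s\le1/h}\ \frac1{s+2/N}\int_{i/N}^{i/N+s}K.$$

By Fatou's lemma, $\liminf N^{-1}\sum D_i(\theta,1)^2\ge\int(K^+)^2$. Lemma 2 now gives $\liminf R_{SI}^{\rm iid}\ge C_{SI}$, and the upper bound has the same limit. □

PROOF OF THEOREM 6. Since $K^+\ge K$ a.e., (5.1) gives $C_{SI}\ge2$. Lemma 3 gives $C_{SI}\le C_{IS}$. If $K$ is not the rectangle kernel, then $K(1-)<\frac12<K(0)$, so the inequality is strict. For the rectangle kernel both constants equal 2.

From now on $f(y)=\sum\kappa_iy_i^*$. Take $\theta_i=2(i-j)_+$ and $M_i=1$ in Lemma 2. Then $D_i$ is the mean of $\kappa_i,\dots,\kappa_j$ for $i\le j$, and $D_i=\kappa_i$ for $i>j$. The choice $j=0$ gives the first inequality in (3.3). For the rectangle kernel, the choice $j=\lfloor N\rfloor$ gives $\liminf R_{IS}^{\rm iid}\ge2$. With Theorems 4 and 5 this proves (i).

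*Proof of* (iii). Hardy's inequality gives $C_{IS}\le4$. Let $\mathcal MK(t)$ be the supremum of the means of $K$ over intervals containing $t$. By unimodality, $K^+=\mathcal MK$ a.e. on $t<0$, and $K^+=K$ a.e. on $t>0$. Therefore $\int(K^+)^2=\frac12\int K^2+\frac12\int(\mathcal MK)^2$. The norm of $\mathcal M$ on $L_2(\mathbf R)$ is $1+\sqrt2$ [Grafakos and Montgomery-Smith (1997)]. So $C_{SI}\le2+\sqrt2$.

For sharpness, take $K$ proportional to $\max(|t|,\epsilon)^{-1/2}$ on $[-1,1]$. Let $A\ge6$ and $A\epsilon\le t\le1$. Then $\bar K(t)\ge(2-A^{-1/2})K(t)$. Averaging over $[-t,(\sqrt2-1)^2t]$ gives $K^+(-t)\ge(1+\sqrt2-2A^{-1/2})K(t)$. As $\epsilon\to0$, the range $A\epsilon\le|t|\le1$ carries a fraction tending to 1 of $\int K^2$. Now let $A\to\infty$.

It remains to prove $\limsup R_{IS}^{\rm iid}<C_{SI}$ for nonrectangular $K$. Let $\kappa_i^+$ be the largest mean of $\kappa$ over intervals starting at $i$, and let $\|\cdot\|$ be the Euclidean norm. By dominated convergence, $N^{-1}\|\kappa^+\|^2\to\int(K^+)^2$. We will first show that there are $\delta_0>0$ and $C$, depending only on $K$, such that the following holds for large $N$ and small $h$.

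(6.11) For every $y$, the set $\mathbf R\setminus\{0\}$ splits into at most four intervals $J_r$, with associated sequences $\omega^r$ having values in $[0,K(0)]$ and total variation at most $C$, such that

$$0\le D_i(y,M)\le\omega_i^r\quad\text{for all }i\text{ and all }M\in J_r,\qquad\|\omega^r\|^2\le\|\kappa^+\|^2-\delta_0N.$$

*Proof of* (6.11). By the reflection $y_i\mapsto-y_{-i}$, it suffices to split $(0,\infty)$ into two intervals. Let $M>0$. The substitution $\mu=d_i(t)$ in (6.3) gives

$$D_i(y,M)=\frac1M\int_0^M\big(\text{mean of }\kappa\text{ over }I_i(\mu)\big)\,d\mu,\qquad I_i(\mu)=(a_i(t),b_i(t)]\ni i.\tag{6.12}$$

Call the maximal intervals on which $y^*$ is constant blocks. Neither endpoint of $I_i(\mu)$ lies to the left of the corresponding endpoint of the block of $i$.

Let $(l,l']$ be the block of $0$. Let $u_0$ maximise the mean of $\kappa$ over $[u,l']$ among $l<u\le0$. Put $\omega_i=\kappa_i^+$ for $i<u_0$. On $[u_0,l']$, and on each later block, let $\omega$ be the mean of $\kappa$ over that interval. Then $D_i(y,M)\le\omega_i$ for all $i$, for the following reasons.

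- For $i\le0$, every interval containing $i$ has mean at most $\kappa_i^+$, since $\kappa_j\le\kappa_i$ for $j\le i$.
- For $i>l'$, moving the endpoints of the block to the right does not increase the mean.
- For $u_0\le i\le l'$, the interval $I_i(\mu)$ is some $[u,v]$ with $l<u\le l'\le v$. If $u>0$, its mean is at most the mean over $[0,l']$. If $u\le0$, its mean is a convex combination of the mean over $[u,l']$ and a number not exceeding the mean over $[0,l']$.

Next we gain a fixed amount. Choose $c\in(0,1)$ with $\int_0^c(K(0)-K)>0$, and put $j_0=\lfloor cN\rfloor$. Let

$$A_1=[-(Q+1)N,-QN]\cap\mathbf Z,\qquad A_2=[-\eta N,0]\cap\mathbf Z.$$

For suitable constants $Q>1$, $\eta\in(0,1)$ and $\delta>0$, an interval containing $i$ has mean at most $\kappa_i^+-2\delta$ in both of the following cases.

1. $i\in A_1$ and the interval ends before $j_0$. Up to $o(1)$, its mean is at most $(Q-1)^{-1}\int_{-1}^cK$, whereas $\kappa_i^+\ge(Q+2)^{-1}$. As $\int_{-1}^cK<1$, a large $Q$ will do.

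2. $i\in A_2$ and the interval contains $j_0$. It then contains $[0,j_0]$, so its mean is bounded away from $K(0)$. On the other hand, $\kappa_i^+\ge\kappa_i$ is close to $K(0)$ for small $\eta$.

By (2.1), for almost every $\mu>0$ the interval $I_i(\mu)$ contains $j_0$ if and only if $\mu>d_i(y_{j_0}^*)$. This threshold is nonincreasing in $i$. Let $\mu_0\ge0$ be its value at $\min A_2$, and put $J_1=(0,2\mu_0]$ and $J_2=(2\mu_0,\infty)$. If $M\in J_r$ and $i\in A_r$, then case $r$ applies on at least half of the range of integration in (6.12). So $D_i(y,M)\le\kappa_i^+-\delta$.

Define $\omega^r=\min\{\omega,\kappa^+-\delta\}$ on $A_r$, and $\omega^r=\omega$ elsewhere. Its total variation is bounded, because $\omega$ and $\kappa^+$ each consist of two monotone pieces.

We pass from $\kappa^+$ to $\omega^r$ in three steps: replace $\kappa^+$ by $\kappa$ on $i\ge u_0$, average over intervals, and take the minimum. The second step is an orthogonal projection, and the other two decrease a nonnegative sequence. So each step $\xi\to\xi'$ satisfies $\|\xi-\xi'\|^2\le\|\xi\|^2-\|\xi'\|^2$. Consequently

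$$\delta^2\,\#A_r\le\|\kappa^+-\omega^r\|^2\le3\big(\|\kappa^+\|^2-\|\omega^r\|^2\big).$$

This proves (6.11).

Now let the errors be i.i.d. By scaling we may take $\sigma=1$. Let $\chi(a,b)$ equal $1$, $\frac12$ or $0$ according as $|a|<|b|$, $|a|=|b|$ or $|a|>|b|$. With $\varepsilon$ a generic error, define measures on $\mathbf R\setminus\{0\}$ by

$$\nu_a(J)=E[(\varepsilon-a)^2\chi(a,\varepsilon);\ \varepsilon-a\in J],\qquad\nu(J)=E\nu_\varepsilon(J).$$

Each $\nu_a$ has mass at most 4, and $\nu$ has mass 1. By symmetry in the two copies, (6.1) becomes

$$\operatorname{var}f(Y)\le E\sum_i\int D_i(Y,M)^2\,\nu_{\varepsilon_i}(dM).\tag{6.13}$$

Fix $Q'\ge2$. For $|i|>Q'N$, (6.12) and its reflection give $D_i\le\sum_j\kappa_j/(|i|-N)$. These terms contribute at most $C'N/Q'$ to (6.13). For the others put

$$\Delta=\sup_{I,J}\Big|\sum_{i\in I}\big(\nu_{\varepsilon_i}(J)-\nu(J)\big)\Big|,$$

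where $I$ runs over intervals of integers in $[-Q'N,Q'N]$ and $J$ over intervals. By (6.11) and summation by parts,

$$\operatorname{var}f(Y)\le\|\kappa^+\|^2-\delta_0N+C'E\Delta+C'N/Q'.$$

Finally, $E\Delta=o(N)$ uniformly in the error law. Indeed, given $\epsilon>0$, bracket the intervals $J$ to within $\nu$-measure $\epsilon$ and the intervals $I$ to within length $\epsilon N$. The number of brackets depends only on $\epsilon$ and $Q'$. The sum $\sum_{i\in I}\nu_{\varepsilon_i}(J)$ is monotone in $I$ and $J$, and its variance is at most $16\,\#I$. Hence $E\Delta\le C''Q'\epsilon N+O(\sqrt N)$.

Letting $Q'\to\infty$ after $N\to\infty$ gives $\limsup R_{IS}^{\rm iid}\le C_{SI}-\delta_0/\int K^2$. □
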